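# Welfare Bounds for Large Fleets of Honest Energy Storage Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

*Problem definition:* Qin, Lestas and Xu model an honest storage bidder as a price taker that forecasts prices as independent across periods. They argue that its withholding serves social welfare when storage is negligibly small. A large fleet makes prices depend on its own state of charge, so its forecast can be wrong even when every marginal distribution is right. We ask how much welfare such a *calibrated* fleet loses.

*Methodology/results:* We consider one bus, independent bounded net demands, and supply slopes bounded above and away from zero. For any fleet size, the welfare loss is at most the fleet's forecast profit minus its expected realized profit. With lossless storage and linear supply of a common slope, the fleet saves at least as much as any fixed day-ahead schedule. Losses or unequal slopes can make it raise system cost. In a steady state with i.i.d. demand, linear supply and lossless storage, it captures at least half of the optimal savings. If discharging is also costless and the storage lasts $N$ periods, the worst-case fraction lost is $N^{-1/2}$ up to a logarithmic factor. For symmetric demand and symmetric steady states, this fraction is at most $3/(2N)$, and its worst case at $N=1$ is exactly $1/3$.

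*Managerial implications:* Under these assumptions, correct price distributions for each period give welfare guarantees that do not deteriorate as the fleet grows. The fleet's profit shortfall certifies how much it can be costing the system.

## 1 Introduction

Storage offers are built from price forecasts, and a market monitor must decide whether the resulting withholding helps the system. Qin, Lestas and Xu [1] study many identical batteries that treat future prices as exogenous and stagewise independent, and that bid their marginal opportunity cost. They argue that such honest bidding is aligned with welfare when the fleet is too small to move prices. In their simulation of a large fleet, the cost-minimizing and profit-maximizing forecasts separate. They leave market equilibrium to future work.

A large fleet faces a difficulty that better marginal forecasts cannot remove. All batteries receive the same signal, so they run empty together, and prices are high when they do. A stagewise independent model cannot express this dependence.

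This paper asks: *if each period's forecast distribution is exactly the distribution of the price that the bids produce, how much of the value of storage does the market deliver?* We call such a forecast calibrated. Throughout, net demands are independent and bounded, and supply slopes are bounded above and away from zero. Our contributions are as follows.

1. We prove that calibrated forecasts exist. We bound their welfare loss by the fleet's profit shortfall, and the shortfall by the variance of its dispatch (Theorem 1).
2. For lossless storage and linear supply of a common slope, we show that a calibrated fleet of any size does at least as well as the best day-ahead schedule (Theorem 2). Any efficiency loss or any spread in slopes allows it to raise system cost (Proposition 2).
3. In a steady state with i.i.d. demand, the fleet captures a fraction of the optimal savings that depends only on its efficiency and the ratio of the slope bounds. The guarantee is one half in the linear lossless case (Theorem 3).
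4. In that case, with no discharge cost, we determine the exponent at which the worst-case loss vanishes with storage duration (Theorem 4). Symmetry gives a faster rate and a sharp constant for one-period storage (Theorem 5).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, Section 5 solves an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Backgrounds

### 2.1 Storage and Market Efficiency

Harvey and Hogan [2] distinguish withholding for opportunity cost from market power. Competitive storage is efficient when participants know the full law of the price process [3]. Biggar and Hesamzadeh [4] characterize efficient operation under i.i.d. load and note that storage makes prices cease to be i.i.d. Qi and Xu [5] propose caps on bids formed from poor forecasts.

The closest quantitative guarantees concern market power, which can make storage reduce welfare [6]. Anunrojwong et al. [7] show that a strategic battery facing linear supply captures at least $3/4$ of the optimal savings, and that the loss vanishes as competitors are added. Jiang, Nie and Skoulakis [8] extend this to general convex operating constraints. We use their measure of efficiency. Their batteries hold correct models, whereas the loss studied here persists under perfect competition. We know of no earlier bound on it.

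### 2.2 Forecasts That Confirm Themselves

The equilibrium notion is borrowed. Self-confirming marginal price distributions appear in simultaneous auctions [9], and calibration is in the spirit of Berk–Nash equilibrium [10].

We also use standard tools: Lagrangian bounds for storage with market impact [11], the marginal value recursion [12], and Siegmund duality [13]. Piecewise linear storage value functions are familiar from [14]. Myopic storage operation, which arises below for one-period storage, is known to be suboptimal under strictly convex costs [15].

## 3 Formulation and Preliminaries

### 3.1 Preliminary and Assumptions

We use the single-bus real-time market of [1], with periods $t=1,\dots,T$ of unit length. The identical batteries form one fleet with power $P$, capacity $E$, one-way efficiency $\eta\in(0,1]$ and discharge cost $c\ge0$. We assume the following.

1. The net demands $D_t$ are independent and bounded.
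2. Each generation cost $G_t$ is differentiable, and the slopes of $G_t'$ lie in $[\underline\kappa,\overline\kappa]\subset(0,\infty)$.
3. The initial state of charge (SoC) $e_0$ is deterministic. The end value $V_T$ is concave and Lipschitz.
4. If $\eta<1$, prices are nonnegative: $G_t'(D_t-P)\ge0$, and forecasts are supported on $[0,\infty)$.

Put
$$\gamma=\frac{\overline\kappa}{\underline\kappa\,\eta^4}\ge1 .$$
We call $\gamma=1$ the *linear lossless case*. It means that $\eta=1$ and that all supply curves are linear with one slope $\kappa$.

### 3.2 Market Clearing Model

Withdrawing $y$ from the store injects $x=\chi(y)=\eta y^+-y^-/\eta$ into the grid. The feasible withdrawals at SoC $e$ are
$$Y(e)=[-\eta P,P/\eta]\cap[e-E,e].$$
This form excludes simultaneous charging and discharging, which [1] achieves by forbidding discharge at negative prices.

The fleet's bids encode a concave value function $V_t$. The operator clears
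$$y_t=\arg\min_{y\in Y(e_{t-1})}\ G_t(D_t-\chi(y))+c\eta y^+-V_t(e_{t-1}-y), \tag{1}$$
and sets $x_t=\chi(y_t)$, $e_t=e_{t-1}-y_t$ and $\lambda_t=G_t'(D_t-x_t)$. The objective is strictly convex, so the outcome is unique.

### 3.3 Storage Bidding Model

A forecast is a list of boundedly supported price laws $F_1,\dots,F_T$. With $r(y,\lambda)=\lambda\chi(y)-c\eta y^+$, the honest bidder of [1] computes
$$Q_{t-1}(e|\lambda)=\max_{y\in Y(e)}\ r(y,\lambda)+V_t(e-y),\qquad V_{t-1}(e)=\int Q_{t-1}(e|\lambda)\,dF_t(\lambda). \tag{2}$$
These functions are concave in $e$. The first-order conditions of (1) and (2) agree at the clearing price, so
$$r(y_t,\lambda_t)+V_t(e_t)=Q_{t-1}(e_{t-1}|\lambda_t). \tag{3}$$

### 3.4 Calibrated Forecasts

**Definition 1. Calibration.** A forecast is *calibrated* if, under (1) and (2), the price $\lambda_t$ has law $F_t$ for every $t$.

The system savings, the realized profit and the forecast profit are
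$$S=\mathbb E\Big[\sum_t\big(G_t(D_t)-G_t(D_t-x_t)-cx_t^+\big)+V_T(e_T)-V_T(e_0)\Big],$$
$$\pi=\mathbb E\Big[\sum_t r(y_t,\lambda_t)+V_T(e_T)-V_T(e_0)\Big],\qquad \hat\pi=V_0(e_0)-V_T(e_0).$$
Let $S^*$ be the optimal savings over all nonanticipative dispatch policies. Let $S^{\rm DA}\ge0$ be the optimal savings over schedules fixed in advance.

**Definition 2. Calibrated steady state.** Let demand be i.i.d. and $G_t=G$. A *calibrated steady state* consists of a concave Lipschitz $V$, an SoC law $\rho$ and a price law $F$ with two properties:

- Clearing with $V$ from an SoC drawn from $\rho$ gives price law $F$ and next SoC law $\rho$.
- Recursion (2) with forecast $F$ maps $V$ to $V+\hat\pi$ for a constant $\hat\pi$.

In a steady state, $S$, $\pi$ and $\hat\pi$ are amounts per period, and $S^*$ is the upper limit of the optimal $T$-period savings divided by $T$. This limit does not depend on $e_0$ or $V_T$, since any SoC can be reached in bounded time at bounded cost.

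**Proposition 1. Existence.** A calibrated forecast exists. For i.i.d. demand and $G_t=G$, a calibrated steady state exists.

We do not need or claim uniqueness.

## 4 Main Results

### 4.1 Profit Shortfall Bounds the Welfare Loss

**Theorem 1. Shortfall bound.** Every calibrated forecast satisfies
$$0\le S^*-S\le\hat\pi-\pi\le\frac{\overline\kappa}{2\eta^4}\sum_{t=1}^T\operatorname{Var}(x_t). \tag{4}$$

Thus a calibrated fleet never earns more on average than it forecasts. If it earns exactly its forecast, its dispatch is socially optimal. The shortfall $\hat\pi-\pi$ can be estimated from the forecast and from settlement data, without solving the planner's problem.

The proof clears each period a second time, with the same demand and an independent copy of the SoC. The resulting prices are independent across periods, as the fleet believes. The next lemma compares the two clearings.

**Lemma 1. Two clearings.** Fix $t$ and $D_t$. Let $(y,\lambda)$ and $(y',\lambda')$ be the outcomes of (1) from SoC $e$ and $e'$. Then, with $Q=Q_{t-1}$,
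$$Q(e|\lambda')+Q(e'|\lambda)-Q(e|\lambda)-Q(e'|\lambda')\le\overline\kappa\,\eta^{-2}(e-e')(y-y').$$

The gain of all other market participants is
$$B:=S-\pi=\sum_t\mathbb E\big[G_t(D_t)-G_t(D_t-x_t)-\lambda_tx_t\big]\ge\frac{\underline\kappa}2\sum_t\mathbb E x_t^2. \tag{5}$$
Combining (4) and (5) gives the following.

**Corollary 1. Break-even guarantee.** Every calibrated forecast satisfies $S^*-S\le\hat\pi-\pi\le\gamma(S-\pi)$. If $\pi\ge0$, then $S\ge S^*/(1+\gamma)$.

Inequality (4) also gives $S^*-S\le\overline\kappa TP^2/(2\eta^4)$. The loss is therefore of second order in fleet size, which quantifies the small-storage argument of [1].

### 4.2 Welfare Alignment at Any Fleet Size

Let $\pi^{\rm det}$ be the largest profit of a fixed schedule at the mean prices $\mu_t=\mathbb E\lambda_t$. The difference $\hat\pi-\pi^{\rm det}\ge0$ is the option value that the fleet attributes to price uncertainty.

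**Theorem 2. Dominance over day-ahead schedules.** In the linear lossless case, every calibrated forecast satisfies
$$S\ \ge\ \hat\pi+\frac\kappa2\sum_t(\mathbb Ex_t)^2\ \ge\ S^{\rm DA}+(\hat\pi-\pi^{\rm det}).$$

The system receives at least the option value that motivated the withholding, even when the fleet itself loses money. The hypothesis cannot be relaxed.

**Proposition 2. Honest storage can raise system cost.** For every $(\eta,\underline\kappa,\overline\kappa)$ with $\gamma>1$, some two-period instance has a calibrated forecast with $S<0$. For $\gamma=1$, there are calibrated two-period instances with $S/S^*$ arbitrarily small.

Section 5 gives the construction.

### 4.3 Steady-State Guarantees

In a steady state the fleet always breaks even, which rules out both outcomes in Proposition 2.

**Theorem 3. Constant fraction of the optimal savings.** Every calibrated steady state satisfies $S^*-S\le\hat\pi-\pi$ and
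$$S\ge\frac{S^*}{1+\gamma}.$$
In the linear lossless case, $S\ge S^*/2$ and $S\ge\hat\pi$.

For the rest of this section, take the linear lossless case with $c=0$ and $E=NP$ for an integer $N$. Let $\ell_N$ be the supremum of $1-S/S^*$ over all fleet sizes, all nonconstant bounded i.i.d. demands, and all calibrated steady states.

**Theorem 4. Worst-case loss and duration.** There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $N$,
$$\frac{C_1}{\sqrt N}\le\ell_N\le\frac{C_2\log N}{\sqrt N}.$$

The upper bound rests on a dichotomy. If the SoC is not pushed strongly toward either limit, the fleet is rarely empty or full. If it is, calibration forces the bid curve to be almost flat where the SoC lives, and the profit shortfall is small. The lower bound uses skewed demand, under which the fleet spends a constant fraction of the time holding only $O(\sqrt N)$ periods of energy.

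Skewness is responsible for this slow rate. Suppose demand is symmetric about its mean. Call a steady state *symmetric* if $\rho$ and $V(e)-e\,\mathbb EG'(D_t)$ are invariant under $e\mapsto E-e$.

**Theorem 5. Symmetric demand.** In the setting of Theorem 4, let demand be symmetric about its mean.

(i) Symmetric calibrated steady states exist, and each satisfies $S\ge\big(1-\frac3{2N}\big)S^*$.

(ii) If $N=1$, every calibrated steady state satisfies $S\ge\frac23S^*$. The constant $\frac23$ is best possible.

A four-hour battery in a five-minute market has $N=48$. Under these assumptions, part (i) guarantees more than 96% of the optimal savings at any fleet size.

## 5 A Solved Example

This section proves Proposition 2. Take $T=2$, $c=0$, $E=e_0=1$ and $P=1/\eta$. Let $G_1''\equiv\underline\kappa$ and $G_2''\equiv\overline\kappa$. Let $D_2$ be deterministic, with $\beta=G_2'(D_2)\ge\overline\kappa/\eta$. Let $V_2$ be linear and steep enough that the fleet always refills in period 2.

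Fix $\varepsilon\in(0,1)$. Forecast $\lambda_2=\beta+\overline\kappa/\eta$ with probability $\varepsilon$, and $\lambda_2=\beta$ otherwise. The discharge offer in period 1 is then the constant
$$\omega=(\beta+\varepsilon\overline\kappa/\eta)/\eta^2.$$

Let $G_1'(D_1)=\omega+\underline\kappa\eta$ with probability $\varepsilon$, and $G_1'(D_1)=\omega$ otherwise. The fleet empties in the first event and idles in the second, and $\lambda_1=\omega$ in both. With $F_1$ the point mass at $\omega$, the forecast is calibrated. The savings are
$$S=\varepsilon\Big(\omega\eta+\frac{\underline\kappa\eta^2}2-\frac\beta\eta-\frac{\overline\kappa}{2\eta^2}\Big)=\frac{\varepsilon\underline\kappa\eta^2}{2}\big(1-\gamma+2\varepsilon\gamma\big).$$

If $\gamma>1$, this is negative for small $\varepsilon$. The fleet prices its refill at the average price, but refills only when its own demand raises that price.

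If $\gamma=1$, then $S=\kappa\varepsilon^2$. A planner who discharges half the store in the first event saves at least $\kappa\varepsilon/4$, so $S/S^*\le4\varepsilon$. ∎

For $\gamma=1$ this example has $\hat\pi=0$ and $\pi=-\kappa\varepsilon(1-\varepsilon)$, so the last inequality of (4) is an equality.

## 6 Conclusion

With independent demand, linear supply and lossless storage, the welfare alignment proposed in [1] extends to calibrated fleets of any size in a precise sense. They do at least as well as day-ahead scheduling. In steady state they capture at least half of the optimal savings, and with no discharge cost they capture nearly all of it at long durations.

Several questions remain. The best universal constant in the linear lossless case of Theorem 3 lies in $[1/2,2/3]$, and we have not determined it. Theorem 4 has a logarithmic gap, and its constants are too crude for practical use. We have not treated correlated demand, networks, or whether learning converges to calibration.

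## References

1. X. Qin, I. Lestas, B. Xu. Economic capacity withholding bounds of competitive energy storage bidders. arXiv:2403.05705.
2. S. Harvey, W. Hogan. Market power and withholding. Working paper, 2001.
3. N. Gast, J.-Y. Le Boudec, A. Proutière, D.-C. Tomozei. Impact of storage on the efficiency and prices in real-time electricity markets. *ACM e-Energy*, 2013.
4. D. Biggar, M. R. Hesamzadeh. The theory of storage in a power system with stochastic demand. arXiv:2511.21327.
5. N. Qi, B. Xu. Locational energy storage bid bounds for facilitating social welfare convergence. arXiv:2502.18598.
6. R. Sioshansi. When energy storage reduces social welfare. *Energy Economics*, 2014.
7. J. Anunrojwong, S. Balseiro, O. Besbes, B. Xu. Battery operations in electricity markets: strategic behavior and distortions. arXiv:2406.18685.
8. Z. Jiang, X. Nie, S. Skoulakis. The welfare gap of strategic storage: universal bounds and price non-linearity. arXiv:2602.19660.
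9. A. Osepayshvili, M. Wellman, D. Reeves, J. MacKie-Mason. Self-confirming price prediction for bidding in simultaneous ascending auctions. *UAI*, 2005.
10. I. Esponda, D. Pouzo. Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica*, 2016.
11. J. Cruise, L. Flatley, R. Gibbens, S. Zachary. Optimal control of storage incorporating market impact and with energy applications. arXiv:1406.3653.
12. N. Zheng, J. Jaworski, B. Xu. Arbitraging variable efficiency energy storage using analytical stochastic dynamic programming. *IEEE Transactions on Power Systems*, 2022.
13. D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *Annals of Probability*, 1976.
14. N. Secomandi. Optimal commodity trading with a capacitated storage asset. *Management Science*, 2010.
15. A. ParandehGheibi, M. Roozbehani, A. Ozdaglar, M. Dahleh. The reliability value of storage in a volatile environment. arXiv:1109.6505.

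## Appendix

### A.1 Proof of Proposition 1

All possible clearing prices lie in a bounded interval. Choose $L$ so that $V_T$ and every $r(\cdot,\lambda)$ with $\lambda$ in that interval are $L$-Lipschitz. Let $\mathcal V$ be the set of concave $L$-Lipschitz functions on $[0,E]$ that vanish at $0$. It is convex and compact in the uniform norm.

The maximum in (2) is a sup-convolution, which preserves concavity and the constant $L$. So (2) maps $\mathcal V$ into $\mathcal V$ after the value at $0$ is subtracted. The unique solution of (1) is continuous in $(V_t,e_{t-1},D_t)$.

Given $(V_1,\dots,V_{T-1})\in\mathcal V^{T-1}$, run the market and record the price laws. Apply (2) to each of $V_2,\dots,V_T$ with the corresponding law, and normalize. This is a continuous self-map of $\mathcal V^{T-1}$. Schauder's theorem gives a fixed point, whose price laws are a calibrated forecast.

For a steady state, map $(V,\rho)$ to the normalized update of $V$ under the induced price law, paired with the next SoC law. Give the laws $\rho$ the weak topology and apply the Schauder–Tychonoff theorem. ∎

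### A.2 Proof of Lemma 1

We may assume $e>e'$. Suppose $y<y'$. Exchanging the two withdrawals is feasible, because $e-y'$ and $e'-y$ lie between $e'-y'$ and $e-y$. By concavity of $V_t$, the exchange does not raise the sum of the two objectives in (1). This contradicts uniqueness. Hence $y\ge y'$, and since $\chi$ is increasing and $1/\eta$-Lipschitz,
$$0\le\lambda'-\lambda\le\overline\kappa(y-y')/\eta.$$

Let $X$ be the left side of the lemma. It suffices to show $X\le(\lambda'-\lambda)(e-e')/\eta$. Let $u$ and $u'$ be optimal next states in $Q(e|\lambda')$ and $Q(e'|\lambda)$.

If $u\ge u'$, use $u$ in $Q(e|\lambda)$ and $u'$ in $Q(e'|\lambda')$. Then
$$X\le(\lambda'-\lambda)\big[\chi(e-u)-\chi(e'-u')\big]\le(\lambda'-\lambda)\big[\chi(e-u)-\chi(e'-u)\big].$$

If $u<u'$, use $u'$ in $Q(e|\lambda)$ and $u$ in $Q(e'|\lambda')$. Both withdrawals lie between $e'-u'$ and $e-u$, so they are feasible. Then
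$$X\le\big[r(e-u,\lambda')-r(e'-u,\lambda')\big]-\big[r(e-u',\lambda)-r(e'-u',\lambda)\big].$$
By concavity of $r(\cdot,\lambda)$, replacing $u'$ by $u$ does not increase the second bracket. So again $X\le(\lambda'-\lambda)[\chi(e-u)-\chi(e'-u)]$.

In both cases, $\chi(e-u)-\chi(e'-u)\le(e-e')/\eta$. ∎

### A.3 Proof of Theorem 1

Let $e'_0,\dots,e'_{T-1}$ be independent of each other and of the original process, with $e'_t$ distributed as $e_t$. Let $(y'_t,x'_t,\lambda'_t)$ be the outcome of (1) from $(e'_{t-1},D_t)$. Since $e_{t-1}$ is independent of $D_t$, the triples $(D_t,x'_t,\lambda'_t)$ and $(D_t,x_t,\lambda_t)$ have the same law. In particular, $\lambda'_t$ has law $F_t$.

Take any nonanticipative policy $(\tilde y_t,\tilde x_t,\tilde e_t)$. Convexity of $G_t$ gives
$$G_t(D_t)-G_t(D_t-\tilde x_t)\le\big[G_t(D_t)-G_t(D_t-x'_t)-\lambda'_tx'_t\big]+\lambda'_t\tilde x_t .$$
The expectations of the brackets sum to $B$. Because $\tilde e_{t-1}$ is independent of $\lambda'_t$,
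$$\mathbb E\big[r(\tilde y_t,\lambda'_t)+V_t(\tilde e_t)\big]\le\mathbb E\,Q_{t-1}(\tilde e_{t-1}|\lambda'_t)=\mathbb E\,V_{t-1}(\tilde e_{t-1}).$$
Summing over $t$ gives $S^*\le B+\hat\pi=S+\hat\pi-\pi$.

Next, (3) telescopes to
$$\hat\pi-\pi=\sum_t\mathbb E\big[Q_{t-1}(e_{t-1}|\lambda'_t)-Q_{t-1}(e_{t-1}|\lambda_t)\big].$$
The two clearings are exchangeable. By Lemma 1, term $t$ is therefore at most
$$\frac{\overline\kappa}{2\eta^2}\,\mathbb E\big[(e_{t-1}-e'_{t-1})(y_t-y'_t)\big]=\frac{\overline\kappa}{\eta^2}\operatorname{Cov}(e_{t-1},y_t).$$
From $e_t=e_{t-1}-y_t$,
$$2\operatorname{Cov}(e_{t-1},y_t)=\operatorname{Var}(y_t)+\operatorname{Var}(e_{t-1})-\operatorname{Var}(e_t).$$
Finally, $\operatorname{Var}(y_t)\le\eta^{-2}\operatorname{Var}(x_t)$ because $\chi^{-1}$ is $1/\eta$-Lipschitz. Hence
$$\hat\pi-\pi\le\frac{\overline\kappa}{2\eta^4}\sum_t\operatorname{Var}(x_t)+\frac{\overline\kappa}{2\eta^2}\operatorname{Var}(e_0), \tag{6}$$
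and $\operatorname{Var}(e_0)=0$. ∎

### A.4 Proofs of Theorems 2 and 3

In the linear lossless case, $S=\pi+\frac\kappa2\sum_t\mathbb Ex_t^2$. The first inequality of Theorem 2 now follows from (4). For a fixed schedule $\tilde x$,
$$\mathbb E\big[G_t(D_t)-G_t(D_t-\tilde x_t)\big]=(\mu_t+\kappa\,\mathbb Ex_t)\tilde x_t-\frac\kappa2\tilde x_t^2\le\mu_t\tilde x_t+\frac\kappa2(\mathbb Ex_t)^2 .$$
So $S^{\rm DA}\le\pi^{\rm det}+\frac\kappa2\sum_t(\mathbb Ex_t)^2$, which is the second inequality.

For Theorem 3, draw $e_0$ from $\rho$ independently of demand, and put $V_T=V$. The forecast $(F,\dots,F)$ is calibrated, and Appendix A.3 applies with the bounded extra term in (6). Dividing by $T$ and letting $T\to\infty$ gives
$$S^*-S\le\hat\pi-\pi\le\gamma(S-\pi).$$
Idling is feasible in (3), so $r(y_t,\lambda_t)+V(e_t)\ge V(e_{t-1})$. Taking expectations gives $\pi\ge0$, and all claims follow. ∎

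### A.5 Structure of Steady States

From here on we work in the setting of Theorem 4, and $\mathbb P$ and $\mathbb E$ refer to a fixed calibrated steady state.

**Normalization.** Choose units with $P=\kappa=1$. Subtracting a constant $\nu$ from prices and $\nu e$ from $V$ changes neither the dispatch nor any long-run average. With $D=G'(D_t)-\nu$, the price is $\lambda=D-x$ and the one-period saving is $Dx-x^2/2$.

Write $[z]$ for the projection of $z$ onto $[-1,1]$. Choose $\nu$ so that $\xi=[D]$ has mean zero, and put
$$m=\tfrac12\mathbb E\xi^2\in(0,\tfrac12],\qquad \bar S=\mathbb E\big(D\xi-\xi^2/2\big)=m+\mathbb E|D-\xi|.$$
The action $\xi$ maximizes the one-period saving, so $\hat\pi\le S\le S^*\le\bar S$. Also $\mathbb E\lambda=\mathbb ED$ and $|\mathbb ED|\le\bar S$.

Let $e$ be the current SoC and $e_1=e-x$ the next. Put $H(u)=\mathbb P(e\le u)$, $F(z)=\mathbb P(\lambda\le z)$ and $\bar F=1-F$.

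**The bid curve is a staircase.** Let $v$ be the right derivative of $V$, extended by $+\infty$ below $0$ and by $-\infty$ from $N$ on. The maximization (2) inserts a segment of slope $\lambda$ and length $2$ among the slopes of $V$. So the right derivative of $Q(\cdot|\lambda)$ at $u$ is $\operatorname{med}\{v(u+1),\lambda,v(u-1)\}$, and $v(u)$ is its expectation.

Fix $0\le f<f'<1$. Let $I_k$ be the open interval $(v(k+f'),v(k+f))$ for $0\le k<N$, and let $I_{-1}=I_N=\emptyset$. Subtracting the two equations for $v$ gives
$$|I_k|=\int_{I_{k+1}}F+\int_{I_{k-1}}\bar F,\qquad 0\le k<N .$$
Summing over $k$ gives $\int_{I_0}F=0$. Suppose $I_j$ is the first nonempty interval. Then $\int_{I_j}F=0$, by this identity or by the equation for $j-1$. So $F=0$ on $I_{j+1}$ as well, and the equation for $j$ gives $|I_j|=0$, a contradiction.

Thus $v$ equals a constant $v_k$ on $[k-1,k)$. Set $v_0=\infty$ and $v_{N+1}=-\infty$. Define $g_k=\operatorname{med}\{v_{k+1},\lambda,v_{k-1}\}-v_k$. Since $\mathbb Eg_k=0$,
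$$w_k:=\mathbb Eg_k^+=\int_{v_k}^{v_{k-1}}\bar F=\int_{v_{k+1}}^{v_k}F,\qquad s_k:=v_k-v_{k+1}=w_k+w_{k+1}\quad(1\le k<N). \tag{7}$$
Here $w_k$ is defined for $1\le k\le N$.

Recursion (2) at $e=0$ and $e=N$ reads $\hat\pi=v_1-\mathbb E\lambda+w_1=\mathbb E\lambda-v_N+w_N$. Adding these and using (7) gives $\sum_kw_k=\hat\pi$.

If $w_{k+1}>w_k$, then $F(v_{k+1})<\frac12$, so $w$ is nondecreasing from $k$ on. Hence $w$ first weakly decreases and then weakly increases, and
$$w_k\le\hat\pi/\min\{k,N+1-k\}. \tag{8}$$

Let $\phi_k=\min\{1,(e-k+1)^+\}$. Then $Q(e|\lambda)-V(e)=Q(0|\lambda)-V(0)+\sum_k\phi_kg_k$. By (3),
$$\hat\pi-\pi=\sum_{k=1}^NR_k,\qquad R_k=\mathbb E(1-\phi_k)g_k=-\mathbb E\,\phi_kg_k\le w_k. \tag{9}$$

**The SoC law.** The optimality conditions of (1) give
$$\lambda>v_{k+1}\ \Rightarrow\ x=1\text{ or }e_1\le k,\qquad\quad \lambda<v_k\ \Rightarrow\ x=-1\text{ or }e_1\ge k. \tag{10}$$
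Put $\xi_k=[D-v_k]$ and $\delta_k=\mathbb E\xi_k$. For $u\in[k-1,k)$, the same conditions show that $e_1\le u$ exactly when $e\le u+\xi_k$. Hence
$$H(u)=\mathbb EH(u+\xi_k),\qquad u\in[k-1,k). \tag{11}$$

We will use the following *comparison principle*, which is optional stopping for a random walk. Let $\zeta\in[-1,1]$ be a random variable that is not almost surely zero, and let $f$ be measurable and locally bounded. Suppose $f(u)\le\mathbb Ef(u+\zeta)$ on a bounded interval $I$, and $f\le0$ on $(I+[-1,1])\setminus I$. Then $f\le0$ on $I$.

Define
$$K(z)=\mathbb E(\xi-z)^+-z^-,\qquad U(u)=\mathbb EK(e-u).$$
We have $0\le K(z)\le K(0)(1-|z|)^+$, $K(0)\le\frac12$ and $\int K=m$. Consequently $\sum_{k\in\mathbb Z}U(k)\le K(0)$, and
$$\int_{u-1}^{u'+1}U\ge m\,\mathbb P(u\le e\le u'),\qquad\int_u^{u'}U\le m\,\mathbb P(u-1<e<u'+1). \tag{12}$$

The function $U$ is nondecreasing below $0$ and nonincreasing above $N$. Almost everywhere, $U'(u)=\mathbb EH(u+\xi)-H(u)$. By (11), $U$ is nondecreasing on $[k-1,k]$ if $v_k\ge0$, and nonincreasing there if $v_k\le0$.

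The function $\mathbb E[H(u+\xi_k)-H(u+\xi)]$ has constant sign and integral $\delta_k$, and $\xi_k$ increases with $k$. Therefore
$$-\delta_k^+\le U(u')-U(u)\le v_1^+,\qquad 0\le u\le u'\le k. \tag{13}$$

**Comparison with a zero bid.** Let $x^0$ be $\xi$ truncated so that $e-x^0\in[0,N]$. Then $x^0=\theta\xi$ with $\theta\le1$, where $\theta\ge1-(1-e)^+$ if $\xi>0$, and $\theta\ge1-(e-N+1)^+$ if $\xi<0$. By concavity and independence, $x^0$ saves at least $(1-a)\bar S$ on average, where
$$a=\max\{\mathbb E(1-e)^+,\ \mathbb E(e-N+1)^+\}.$$
Moreover, $\mathbb E[V(e-x^0)-V(e)]=-\int_0^NvU'$. The dispatch maximizes $Dx-x^2/2+V(e-x)$, and $\mathbb EV(e_1)=\mathbb EV(e)$. Summation by parts therefore gives
$$\bar S-S\le a\bar S+\sum_{k=1}^{N-1}s_kU(k)-v_1U(0)+v_NU(N). \tag{14}$$

Finally, consider a stationary law of the policy that always plays $x^0$. Its function $U$ is constant on $[0,N]$, so $U\le m/N$ everywhere. By (12) it has $a\le3/N$. Thus
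$$S^*\ge(1-3/N)\bar S. \tag{15}$$

### A.6 Proof of Theorem 4: Upper Bound

Let $N$ be large and $J=\lfloor\sqrt N/(20\log N)\rfloor$. The reflection $e\mapsto N-e$, $D\mapsto-D$ preserves steady states and sends $\delta_k$ to $-\delta_{N+1-k}$. So two cases suffice.

**Case 1: $\delta_J\le m/J$ and $\delta_{N+1-J}\ge-m/J$.** Averaging (13) over $u'\in[J/2,J]$ gives $U(u)\le3m/J$ for $u\le J/2$. By reflection, the same holds for $u\ge N-J/2$. Then (12) gives $a\le9/J$.

We bound the remaining terms of (14).

- Indices within $J/2$ of an end contribute at most $3\bar S/J$, since $\sum_ks_k\le2\bar S$.
- The other indices have $s_k\le4\bar S/J$ by (8), and contribute at most $2\bar S/J$.
- Since $v_N\le\mathbb E\lambda\le v_1$, the last two terms contribute at most $3\bar S/J$.

Hence $S\ge(1-17/J)\bar S\ge(1-17/J)S^*$.

**Case 2: $\delta_J>m/J$.** Here $v_J<0$ and $\xi_J\ge\xi$. For $\theta=1/(2J)$,
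$$\mathbb E\exp(-\theta\xi_J)\le\mathbb E\exp(-\theta\xi)-\theta\exp(-\theta)\delta_J\le1+\theta^2m\big(\exp(\theta)-2\exp(-\theta)\big)\le1 .$$
By (11) and comparison on $[J,N)$,
$$1-H(u)\le\exp\big(-(u-J)/(2J)\big). \tag{16}$$

Put $M=\lceil2J\log N\rceil$, so that $\mathbb P(e\ge M)\le1/(32J)$. Separating $m\le\frac18$ from $m>\frac18$ gives
$$\mathbb P(\xi_J=-1)\le\min\{2m,(1-\delta_J)/2\}\le\frac12-\frac1{16J}.$$
By (10), $\lambda<v_M$ forces $\xi_J=-1$ or $e_1\ge M$. So $F\le\frac12-\frac1{32J}$ below $v_M$. By (7), $w_{k+1}\ge\exp(1/(8J))\,w_k$ for $M\le k<N$. It follows that
$$w_k\le\bar S\exp\big(-N/(16J)\big),\qquad M\le k\le N/2 .$$

Let $n$ be the largest $k\in[1,M)$ with $\mathbb P(\lambda\ge v_k)<N^{-3}$, or $0$ if there is none. We now bound the terms of (9).

*Indices $n<k\le N/2$.* For $n<k<M$, (7) gives $w_{k+1}\ge s_k\mathbb P(\lambda\ge v_k)\ge N^{-3}w_k$. So on the whole range, by the choice of $J$,
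$$R_k\le w_k\le\bar S\,N^{3M}\exp\big(-N/(16J)\big)\le\bar SN^{-2}.$$

*Indices $N/2<k<N$.* By (16), $R_k\le s_k\mathbb P(e>k-1)\le s_kN^{-2}$.

*Indices $2\le k\le n$.* By (10), $\mathbb P(e<k)\le\mathbb P(\lambda\ge v_k)+\mathbb P(e<k-1)$ for every $k\ge1$. Hence $\mathbb P(e<n)\le N^{-2}$, and $R_k\le s_{k-1}N^{-2}$.

*The index $N$.* If $e>N-1$ and $\lambda<v_N$, then (10) gives $\lambda=D+N-e$. Since $v_N<0$, we then have $v_N-\lambda\le(e-N-\xi)^++|D-\xi|$. Thus
$$R_N\le U(N)+\bar S\,\mathbb P(e>N-1).$$
The function $U$ is nonincreasing on $[N-1,N]$, so (12) gives $U(N)\le m\,\mathbb P(e>N-2)$. By (16), $R_N\le2\bar SN^{-2}$.

*The index $1$, when $n\ge1$.* We have $\mathbb P(e<1)\le N^{-2}$. If $v_1<0$, then (11) and comparison on $[0,N)$ give $H(u)\ge u/(N+1)$, which is impossible at $u=\frac12$. So $v_1\ge0$, and as for the index $N$,
$$R_1\le U(0)+\bar S\,\mathbb P(e<1).$$
Now $U$ is nondecreasing on $[0,1]$, and $\int_{1-1/N}^1K=\frac12\mathbb E\big((\xi-1+1/N)^+\big)^2\le mN^{-2}$. Therefore
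$$U(0)\le N\int_0^{1/N}U\le N\big(m\,\mathbb P(e<1)+mN^{-2}\big)\le2m/N .$$

Adding these bounds and using Theorem 3 gives $S^*-S\le4\bar S/N$. With (15), the relative loss in Case 2 is $O(1/N)$. ∎

### A.7 Proof of Theorem 4: Lower Bound

Let $N$ be large and $\varepsilon=N^{-1/2}$. Let $D=1-\varepsilon$ with probability $p=1/(2-\varepsilon)$, and $D=-4$ with probability $q=(1-\varepsilon)p$. Then $\mathbb E\xi=0$, $m=(1-\varepsilon)/2$ and $\bar S\le2$. Take any calibrated steady state.

The price is at least $-\varepsilon$ under high demand and at most $-3$ under low demand. By (7),
$$w_{k+1}\le w_k/(1-\varepsilon)\quad\text{whenever }v_{k+1}\ge-3. \tag{17}$$

Let $n$ be the least $k\ge0$ with $v_{k+1}<-\varepsilon$ or $H(k)>\frac14$. For $1\le k<n$, a price above $v_{k+1}$ forces $x<1$, and hence $e_1\le k$ by (10). Thus $\bar F\le\frac14$ above $v_{k+1}$, and
$$w_{k+1}\le w_k/3,\qquad1\le k<n. \tag{18}$$

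*Step 1: $n\le2\sqrt N$.* Assume $n\ge1$, so that $v_n\ge-\varepsilon$. Let $i\ge n$ be the last index with $v_i\ge-3$. If $v_i\le-1$, then $\sum_{n<k\le i}w_k=\int_{v_i}^{v_n}\bar F\ge q$. Otherwise $w_i\ge\int_{-3}^{-1}F=2q$. In both cases, (17) and (18) give
$$q\le\sum_{k=n}^iw_k\le N(1-\varepsilon)^{-N}3^{1-n}w_1 .$$
Since $w_1\le2$, the claim follows.

*Step 2: $\max U\ge\varepsilon/30$.* Either $H(n)>\frac14$, or $v_{n+1}<-\varepsilon$. In the second case $\xi_k\ge\operatorname{sign}D$ for $k>n$, and comparison on $[n,N)$ gives $1-H(u)\le(1-\varepsilon)^{u-n}$. In both cases $H(3\sqrt N)\ge\frac14$. Now apply (12).

*Step 3: $\max U=O(h)$, where $h=\mathbb P(e<1)$.* By (13), $\max U\le h+v_1^+$, so we may assume $v_1>0$. By (10), a price above $v_1$ requires $x=e<1$, and that price is at most $1$. Hence $w_1\le h$.

Let $j$ be the last index with $v_j\ge0$. Comparison on $[0,j)$ gives $H(u)\le(u+1)/(j+1)$ there. By the definition of $n$, this forces $j\le4n+2$. For $k\le j$ we thus have $\min\{k,n\}\ge(k-2)/4$. By (7), (17) and (18),
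$$qv_1\le\int_0^{v_1}F\le\sum_{k\le j}w_k\le w_1\sum_{k\ge1}3^{(6-k)/4}(1-\varepsilon)^{-k}=O(h).$$

*Step 4: the loss.* By Steps 2 and 3, $h$ is at least a positive constant times $\varepsilon$. In each period the saving is at most $D\xi-\xi^2/2$, and under high demand it falls short by $\lambda^2/2$.

If two high demands follow an SoC below $1$, the two prices sum to at least $1-2\varepsilon\ge\frac12$. The two shortfalls then total at least $\frac1{16}$. Hence $\bar S-S\ge hp^2/32\ge h/128$. By (15), $S^*-S\ge h/128-6/N$. Since $S^*\le2$, the lower bound follows. ∎

### A.8 Proof of Theorem 5

After normalization, $D$ is symmetric about $0$.

**Part (i).** The symmetric pairs $(V,\rho)$ form a nonempty closed convex set preserved by the map in Appendix A.1. This gives existence. The bound is trivial for $N=1$, so let $N\ge2$.

By symmetry, $v_k=-v_{N+1-k}$ and $w_k=w_{N+1-k}$. Since $w$ decreases and then increases, $w_1\ge\hat\pi/N$, and $s_k$ is nonincreasing for $k\le N/2$. The mean of $s_1,\dots,s_{N-1}$ is
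$$\frac{2\hat\pi-2w_1}{N-1}\le\frac{2\hat\pi}N\le\frac{2S}N.$$

The sequence $U(k)$ is nondecreasing for $k\le N/2$. Both $s_k$ and $U(k)$ are invariant under $k\mapsto N-k$, so they are oppositely ordered. Put $\Sigma=\sum_{k=0}^N(U(k)-U(0))\ge0$. By (14) and Chebyshev's sum inequality,
$$\bar S-S\le a\bar S+\sum_{k=1}^{N-1}s_k\big(U(k)-U(0)\big)\le a\bar S+\frac{2S}N\Sigma. \tag{19}$$

Symmetry gives $H\le\frac12$ below $N/2$. So $H(u)\le(u+1)/N$ on $[-1,0)$ and on $[N/2-1,N/2)$. By (11) and comparison, this bound holds on all of $[0,N/2)$.

Put $d=|\xi|$. We have $a=\int_0^1H$, $2U(0)=\mathbb E\int_0^dH$ and $2\sum_kU(k)\le\mathbb Ed$. Therefore
$$(N+1)a+2\Sigma\le\mathbb E\Big(d+(N+1)\int_d^1H\Big)\le\frac{N+1}N\,\mathbb E\,\frac{3-d^2}2\le\frac{3(N+1)}{2N}.$$
If $S\ge\frac N{N+1}\bar S$, we are done. Otherwise $S/N\le\bar S/(N+1)$, and (19) gives $\bar S-S\le\frac3{2N}\bar S$.

**Part (ii).** For $N=1$ we have $v_1=\mathbb E\lambda=0$. So $e_1$ is the projection of $e-D$ onto $[0,1]$, which maximizes the current saving. Put $\tilde K(z)=\frac12\mathbb E(|D|-|z|)^+$. The largest expected one-period saving from SoC $e$ is $\int_0^1\tilde K(e-u)\,du$. Since $\tilde K$ is even and decreasing in $|z|$,
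$$S^*\le\int_{-1/2}^{1/2}\tilde K .$$

The function $u\mapsto\mathbb E\tilde K(e-u)$ has derivative $\mathbb EH(u+D)-H(u)=0$ almost everywhere on $(0,1)$. Its integral over $[0,1]$ is $S$, so it equals $S$ on $[0,1]$. Thus $S=\mathbb E\tilde K(e-e')$ for an independent copy $e'$ of $e$.

Conditioning on $|D|=d>0$, it remains to prove
$$\mathbb E(d-|e-e'|)^+\ge\frac23\int_{-1/2}^{1/2}(d-|z|)^+dz=\begin{cases}\frac23d^2,&d\le\frac12,\\[2pt] \frac16(4d-1),&d\ge\frac12.\end{cases} \tag{20}$$

The left side equals $\int_{\mathbb R}\mathbb P(u<e\le u+d)^2du$. Let $n(u)$ be the number of cells $(u+jd,u+(j+1)d]$, $j\in\mathbb Z$, that meet $[0,1]$. Then $\int_0^dn(u)\,du=1+d$. The cell probabilities sum to one, so the left side of (20) is at least $\int_0^d du/n(u)$.

By Cauchy–Schwarz, this integral is at least $d^2/(1+d)$, which settles $d\le\frac12$. Every positive integer $n$ satisfies $1/n\ge(5-n)/6$. So the integral is also at least $(4d-1)/6$, which proves (20).

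For sharpness, let $D=\pm1$ with probability $\varepsilon/2$ each, and $D=0$ otherwise. The stationary SoC is uniform on $\{0,1\}$. The fleet absorbs half of the shocks, so $S=\varepsilon/4$.

A planner can respond myopically to shocks and return to SoC $\frac12$ in quiet periods, at speed at most $\sqrt\varepsilon$. The return costs at most $\sqrt\varepsilon/4$ per shock. All but an $O(\sqrt\varepsilon)$ fraction of shocks find the SoC at $\frac12$ and save $\frac38$. Hence $S^*\ge\varepsilon\big(\frac38-O(\sqrt\varepsilon)\big)$, and $S/S^*\to\frac23$ as $\varepsilon\to0$. ∎
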